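\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}{\Large\bf Le Filtrage dans les Calculs avec Types Dépendants :
une Dichotomie pour les Inconnues de Type Simple sur un Seul Atome}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Résumé} : Soit $T$ un type simple construit sur un seul atome $U$.
Dans chaque calcul du cube avec types dépendants, le filtrage modulo $\beta\eta$,
en contexte quelconque et avec des inconnues de type $T$, est décidable si et
seulement si tous les arguments de $T$ sont de type $U$, sauf peut-être un, de
type $(U^k\to U)\to U$ avec $k\ge 0$.

\begin{center}{\Large\bf Pattern Matching in Calculi with Dependent Types:
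a Dichotomy for Unknowns of Simple Type over One Atom}\end{center}

\noindent{\bf Summary}: Let $T$ be a simple type over one atom $U$. In each
calculus of the cube with dependent types, $\beta\eta$-matching in arbitrary
contexts with unknowns of type $T$ is decidable if and only if all the arguments
of $T$ have type $U$, except possibly one of type $(U^k\to U)\to U$ with $k\ge0$.
These are exactly the types whose simply typed normal inhabitants, over one
constant of type $U$, grow polynomially in number with their size.

\section*{Abridged Version}

Dowek proved that second order matching is decidable in the calculi of the cube
\cite{Second}, and that third order matching is undecidable in those with
dependent types \cite{Note}. The second proof places a unification problem in
the type of an unknown. We ask what remains when this is forbidden: the unknowns
have simple types, and only the rest of the problem may use dependent types.
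For which types of unknowns is matching then decidable?

Call a simple type over the atom $U$ \emph{thin} if all its arguments have type
$U$, except possibly one of type $(U^k\to U)\to U$ with $k\ge0$. Call it
\emph{thick} otherwise. The type $(U\to U)\to U\to U$ of Church numerals and the
fourth order type $((U\to U)\to U)\to U$ are thin. The following types are thick:
$$\mathsf W=(U\to U)\to(U\to U)\to U,\qquad \mathsf B=(U\to U\to U)\to U,$$
$$\mathsf M=(((U\to U)\to U)\to U)\to U.$$

\begin{theorem}\label{undec}
Let $T$ be a thick type. In every calculus of the cube with dependent types,
matching is undecidable for problems with a single unknown, of type $T$, and a
simply typed left-hand side.
\end{theorem}

\begin{theorem}\label{dec}
In every calculus of the cube, matching is decidable for problems all of whose
unknowns have thin types. The types of the universal variables and the two sides
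of the problem are unrestricted.
\end{theorem}

For Theorem \ref{undec}, the right-hand side forces the solution to contain a
proof by reflexivity of an equation. The arguments given to the unknown collapse
the two sides of this equation, so the right-hand side does not bound their size.
We encode Post's problem at $\mathsf W$ and $\mathsf B$. At $\mathsf M$ we encode
Hilbert's tenth problem, and obtain multiplication from the distances between
variables and their binders. For Theorem \ref{dec}, we show that a solution can
be taken of bounded size, apart from iterations of its one functional parameter.
Typing imposes only linear equations on the numbers of iterations.

In the simply typed calculus, matching is decidable at orders three \cite{Third}
and four \cite{Padovani}, hence at $\mathsf W$ and $\mathsf B$; arbitrary orders
are studied in \cite{Stirling}. Springintveld proved third order matching
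decidable in $\lambda\underline\omega$ and $\lambda2$ \cite{Spr1,Spr2}. Our
proofs use none of these results. With dependent types, the decidable classes
beyond the second order that we know of restrict the occurrences of the unknowns,
as Miller's patterns do \cite{Pfenning}. Theorem \ref{dec} does not restrict them.
The closest classification of types is Joly's, for finite generation \cite{Joly1}.
Its boundary is different, since all inhabited third order types are finitely
generated. The type $\mathsf M$ is, up to an argument of type $U$, the monster
type at which Joly proved $\lambda$-definability undecidable \cite{Joly2}.

\section{Simple Types in the Cube}

We work in a calculus of the cube \cite{Barendregt}, with the notation of
\cite{Note}. The sorts are $Prop$ and $Type$, abstractions are written $[x:A]t$
and products $(x:A)B$, and $=$ is $\beta\eta$-equivalence. We write $[x]t$ when
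the type of $x$ is clear. An abstraction extends as far to the right as possible.
The calculi with dependent types are $\lambda P$, $\lambda P2$,
$\lambda P\underline\omega$ and $\lambda P\omega$.

\begin{proposition}[\cite{Geuvers,DHW}]\label{meta}
Typing is preserved by substitution, weakening, strengthening and
$\beta\eta$-reduction, and types are unique up to equivalence. Well-typed terms
are strongly normalizable, and equivalent terms of the same type have the same
normal form. Every well-typed term has a computable $\beta$-normal $\eta$-long
form, which we call its \emph{long form}.
\end{proposition}

An induction on $t$ shows that a well-typed $\beta$-normal term $t$ is an
$\eta$-reduct of its long form.

\begin{definition}
All contexts begin with $U:Prop$. The \emph{simple types} are generated from $U$
by $\to$. We write $U^k\to U$ for $U\to\dots\to U$ with $k$ arrows. A simple type
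$T_1\to\dots\to T_n\to U$ is \emph{thin} if every $T_i$ is $U$, except possibly
one which is $(U^k\to U)\to U$ for some $k\ge0$. Otherwise it is \emph{thick}.
\end{definition}

A thick type falls into at least one of three cases:
\begin{enumerate}
\item[(W)] two of the $T_i$ are different from $U$;
\item[(B)] some $T_i$ has at least two arguments;
\item[(M)] some $T_i$ is $(B_1\to\dots\to B_k\to U)\to U$ with some $B_j\ne U$.
\end{enumerate}

Let $z:U$ be a variable. A simple type $A$ is a \emph{retract} of $B$ if there
are simply typed terms $r:B\to A$ and $s:A\to B$ in the context $[U:Prop;z:U]$
such that $r\,(s\,x)=x$.

\begin{proposition}\label{retract}
Every thick type has $\mathsf W$, $\mathsf B$ or $\mathsf M$ as a retract.
\end{proposition}

\begin{proof}
The relation is reflexive and transitive. If $A$ and $B$ are retracts of $A'$ and
$B'$, then $A\to B$ is a retract of $A'\to B'$, by composition. Also $B$ is a
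retract of $A\to B$: take $s=[x][y]x$ and $r=[h](h\,[\vec y]z)$. So deleting
arguments at any depth of a type gives a retract. Such deletions lead to
$\mathsf W$, $\mathsf B$ and $\mathsf M$ in the three cases.
\end{proof}

\begin{proposition}\label{growth}
Consider the simply typed long forms of type $T$ in $[U:Prop;z:U]$ with at most
$n$ occurrences of variables, type annotations excluded. Their number is $O(n^2)$
if $T$ is thin, and $2^{\Omega(n)}$ if $T$ is thick.
\end{proposition}

\begin{proof}
If $T$ is thin, these terms have the form
$[\vec x]\,\Phi[\vec y_1]\cdots\Phi[\vec y_j]\,w$, where $\Phi$ is the functional
parameter, $j<n$, and $w$ is one of $O(n)$ variables. If $T$ is thick, there are
two one-hole contexts of type $U$ that compose freely. They are given by two
parameters in case (W), by two argument places of one parameter in case (B), and
by the functional variables bound under two nested occurrences of a parameter in
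case (M). Unused arguments are filled with terms $[\vec y]z$.
\end{proof}

\section{Matching Problems}

The following notions are those of \cite{Note}.

\begin{definition}
In a \emph{quantified context} each variable is declared either universal or
existential. The existential variables are the \emph{unknowns}. A term is
\emph{closed} if its free variables are universal and have closed types.
\end{definition}

\begin{definition}
A \emph{well-typed substitution} $\sigma$ transforms $\Gamma$, from left to
right, into a well-formed quantified context $\sigma\Gamma$. A declaration
$\forall x:A$ becomes $\forall x:\sigma A$. A declaration $\exists f:T$ is
replaced by a possibly empty list of new existential variables, and $\sigma f$ is
a term of type $\sigma T$ in the context obtained so far. Leaving $f$
uninstantiated amounts to replacing it by a new variable.
\end{definition}

\begin{definition}
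A \emph{matching problem} $\langle\Gamma,a,b\rangle$ consists of two terms of the
same type in $\Gamma$, with $b$ closed. A \emph{solution} is a well-typed
substitution such that $\sigma a=b$.
\end{definition}

Several equations of type $U$ can be combined into one with a universal variable
$G:U\to U\to U$. We do this without further mention.

\section{Undecidability Proofs}

In this section the calculus has dependent types. We put $I=[y:U]y$ and
$Z=[y:U]z$.

\begin{definition}\label{delta}
Let $\Sigma$ be a list of universal variables of simple types containing $z$ and
$G$. A \emph{system} is an equation $L=R$ between simply typed terms of type $U$,
built from $\Sigma$ and from variables $K:D$, $H_1:E_1,\dots,H_m:E_m$ of simple
types. We associate with it the type
$$A(K)=(H_1:E_1)\dots(H_m:E_m)\,(Eq\ L\ R)\to U$$
and the context, all of whose variables are universal,
\begin{align*}
\Delta=[&U:Prop;\ \Sigma;\ Eq:U\to U\to Prop;\ \mathit{refl}:(y:U)(Eq\ y\ y);\\
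&c:(K:D)\,(A(K)\to U)\to U].
\end{align*}
If the terms $K_0,\vec H$ satisfy the system and $e:A(K_0)$, we write
$e\langle\vec H\rangle$ for the term $e\ \vec H\ (\mathit{refl}\ w)$, where $w$
is the common value of the two sides. It has type $U$.
\end{definition}

\begin{definition}
The \emph{selectors} are the terms $[y_1:U]\dots[y_n:U]z$, the projections
$[y_1:U]\dots[y_n:U]y_i$, and the term $V=[h:(U\to U)\to U](h\ I)$.
\end{definition}

\begin{proposition}\label{extract}
Let $\Theta$ extend $\Delta$ and contain $e:A(K_0)$. Let $\theta$ replace some
variables of simple type, declared after $\Delta$, by selectors of the same
types. Suppose that $t$ has type $U$ in $\Theta$ and that
$t\theta=e\ \vec H'\ (\mathit{refl}\ w)$.

Then there are terms $\vec H$, well-typed in an extension of $\Theta$ by
variables $\vec p$ of type $U\to U$, such that $K_0,\vec H$ satisfy the system
and $H_i\theta[\vec p\leftarrow I]=H_i'$ for each $i$.
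\end{proposition}

\begin{proof}
We use induction on the long form of $t$, which is a variable applied to
arguments. Suppose that $\theta$ replaces its head. The selector cannot be a
constant function, since $t\theta\neq z$. If it is a projection, we apply the
induction hypothesis to the selected argument. If it is $V$, then
$t=\Phi\,[p]t'$, and we apply the induction hypothesis to $t'$, with $\theta$
extended by $p\leftarrow I$.

Otherwise $t$ and $t\theta$ have the same head, so $t=e\ \vec H\ \pi$. The term
$\pi$ has type $Eq\ L_0\ R_0$, where $L_0$ and $R_0$ are the two sides of the
system at $K_0,\vec H$. The head of $\pi$ cannot have a simple type, so $\theta$
does not replace it. Hence $\pi=\mathit{refl}\ u$ for some $u$. Uniqueness of
types gives $L_0=u=R_0$.
\end{proof}

The next system adapts Huet's encoding of Post's problem \cite{Huet}, in the form
with three equations that Dowek used for typability in $\lambda P$
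\cite{Typability}. Our addition to it is the variable $K$, which lets all three
equations collapse.

\begin{proposition}\label{post}
Matching with one unknown of type $\mathsf W$ is undecidable. So is matching with
one unknown of type $\mathsf B$.
\end{proposition}

\begin{proof}
Let $(u_i,v_i)_{1\le i\le n}$ be pairs of words over two letters. It is
undecidable whether $u_{i_1}\cdots u_{i_s}=v_{i_1}\cdots v_{i_s}$ for some
nonempty sequence of indices \cite{Post}. Put in $\Sigma$ a variable $z':U$ and
the two letters, with type $U\to U$. Read a word as the composition of its
letters. With $K:U\to U$ and $H:(U\to U)^n\to U$, consider the system
\begin{gather*}
H\ u_1\dots u_n=H\ v_1\dots v_n,\\
H\ I\dots I=K\ z,\qquad H\ ([y]z')\dots([y]z')=K\ z'.
\end{gather*}
It is satisfied by $K=Z$ and $H^0=[\vec h]z$. So the following is a matching
problem in $\Delta[\exists f:\mathsf W]$:
\begin{align}
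f\ Z\ Z&=c\ Z\ [e]z,\label{w0}\\
f\ I\ Z&=c\ I\ [e]z,\label{w1}\\
f\ Z\ I&=c\ Z\ [e]\,e\langle H^0\rangle.\label{w2}
\end{align}

Suppose that $i_1,\dots,i_s$ solves the Post problem. For a variable $x:U\to U$,
the system is satisfied by $K=x$ and
$H=[\vec h]\,x\,(h_{i_1}(\cdots(h_{i_s}z)))$. The term
$$[x][x']\ c\ x\ [e]\,(x'\ e\langle H\rangle)$$
is therefore well-typed, and it satisfies (\ref{w0})--(\ref{w2}).

Conversely, let $[x][x']t$ be the long form of a solution. By (\ref{w0}), the
head of $t$ is neither $x$ nor $x'$, so $t=c\ K_0\ [e]t'$. By (\ref{w2}) and
Proposition \ref{extract}, the system is satisfied by $K_0$ and some $H$. Apply
the substitution $x\leftarrow I$, $x'\leftarrow Z$. By (\ref{w1}) it sends $K_0$
to $I$. Thus the system is satisfied by $I$ and some long form $[\vec h]w$.

The second equation says that $w$ becomes $z$ when each $h_i$ is replaced by $I$.
By induction on $w$, we have $w=h_{i_1}(\cdots(h_{i_s}z))$. The third equation
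gives $s\ge1$, and the first says that $i_1,\dots,i_s$ solves the Post problem.

For $\mathsf B$, replace the three pairs of arguments in (\ref{w0})--(\ref{w2})
by $[y_1][y_2]z$, $[y_1][y_2]y_1$ and $[y_1][y_2]y_2$ respectively. In the
displayed solution, abstract over $g:U\to U\to U$, and use $[y](g\ y\ z)$ for $x$
and $[y](g\ z\ y)$ for $x'$. The converse is proved as before, with the first
projection substituted for $g$.
\end{proof}

This proof uses two places that can be erased independently. At $\mathsf M$ there
is only one parameter, and it has only one argument, so we use a different system.
Defining numerals by commutation, and products by an equation that shifts a
sequence, are ideas of Goldfarb \cite{Goldfarb}. His sequences are built with a
binary function symbol. Ours are built with binders.

\begin{proposition}\label{monster}
Matching with one unknown of type $\mathsf M$ is undecidable.
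\end{proposition}

\begin{proof}
It is undecidable whether a finite set of equations of the forms $x_i=1$,
$x_i+x_j=x_k$ and $x_ix_j=x_k$ has a solution in natural numbers \cite{Mat}. Take
such a set. Put $\kappa:(U\to U)\to U$ and $\omega:U\to U$ in $\Sigma$.

The variables of the system are $K:((U\to U)\to U)\to U$, one variable
$X_i:U\to U$ for each $x_i$, and one variable
$Y:((U\to U)\to U)\to(U\to U)\to U$ for each product equation. Let
$S=[y](K\,[p]y)$. The system contains
\begin{align}
X_i\,(S\,z)&=S\,(X_i\,z)&&\text{for each }x_i,\label{num}\\
X_i\,z&=S\,z&&\text{for }x_i=1,\label{one}\\
X_i\,(X_j\,z)&=X_k\,z&&\text{for }x_i+x_j=x_k.\label{sum}
\end{align}
For $x_ix_j=x_k$ it contains
\begin{gather}
Y\ ([h]z)\ \omega=X_i\,z,\qquad
Y\ ([h](h\,z))\ Z=X_i\,(X_i\,(X_k\,z)),\label{len}\\
Y\ F\ \omega=K\,[q]\,(Y\ \kappa\ F'),\label{shift}
\end{gather}
where
$$F=[h]\,K[q]\,\kappa[y]\,X_j\bigl(K[p]\,h\,(q\,(p\,y))\bigr),\qquad
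F'=[y]\,X_j\bigl(K[p]\,\omega\,(q\,(p\,y))\bigr).$$
The variable $q$ of $F'$ is the one bound in (\ref{shift}).

The system is satisfied by $K=V$, $X_i=I$ and
$Y=Y^0=[\kappa'][\omega'](\kappa'\,\omega')$: both sides of (\ref{shift}) become
$\kappa\,\omega$, and all the other sides become $z$. Call this tuple of values
of the $X_i$ and the $Y$ by the name $\vec H^0$. Let
$V'=[h]\,\kappa[w]\,(h\,[y]w)$. The matching problem, in
$\Delta[\exists f:\mathsf M]$, is
\begin{align}
f\ V'&=c\ V'\ [e]\,(\kappa\ I),\label{m1}\\
f\ V&=c\ V\ [e]\,e\langle\vec H^0\rangle.\label{m2}
\end{align}

Let $\Phi$ be the parameter of $f$. We call the one-hole context
$\Phi[p]\,\square$ a \emph{binder}. We call $p\ \square$ a \emph{pointer} when
$p$ is bound by a binder or is one of the variables $\vec p$ of Proposition
\ref{extract}. A \emph{word} is a composition of binders and pointers. In the
rest of the proof, juxtaposition of unary contexts denotes composition.

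\medskip\noindent\emph{From numbers to a solution.}
Let $(n_i)$ solve the arithmetic equations. Take $K=\Phi$ and $X_i=S^{n_i}$. For
$x_ix_j=x_k$, put $n=n_i$ and $m=n_j$, and take for $Y$ the term
$$Y_n=[\kappa'][\omega']\ \Phi[q_n]\cdots\Phi[q_1]\ \kappa'[y]\
S^m\Phi[p_1]\cdots S^m\Phi[p_n]\ \omega'\ q_np_n\cdots q_1p_1\ y.$$
Equations (\ref{num})--(\ref{sum}) hold. The left sides in (\ref{len}) are $S^nz$
and $S^{n+n(m+1)}z$, as required. Both sides of (\ref{shift}) are
$Y_{n+1}\,\kappa\,\omega$: the new pair $q,p$ receives the index $1$ on the left
and the index $n+1$ on the right. Let $\vec H$ be this tuple. The term
$$[\Phi]\ c\ \Phi\ [e]\ \Phi[p]\,(p\ e\langle\vec H\rangle)$$
is well-typed and satisfies (\ref{m1}) and (\ref{m2}).

\medskip\noindent\emph{The shape of an arbitrary solution.}
Let $[\Phi]t$ be the long form of a solution. If the head of $t$ were $\Phi$, the
left side of (\ref{m1}) would have head $\kappa$. So $t=c\ K\ [e]t'$ for a term
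$K$ with $K[\Phi\leftarrow V]=V$ and $K[\Phi\leftarrow V']=V'$.

Proposition \ref{extract}, applied to (\ref{m2}), gives terms $X_i$ and $Y$ that
satisfy the system together with $K$. They become $I$ and $Y^0$ under
$\Phi\leftarrow V$, $\vec p\leftarrow I$. On a long form of type $U$, this
substitution deletes the maximal initial word and preserves the head that follows
it. Applying this observation repeatedly, we find that the long forms are
\begin{gather*}
K=[h]\ C\ h[y]\ J\ y,\qquad X_i=[y]\ C_i\ y,\\
Y=[\kappa'][\omega']\ W_0\ \kappa'[y]\ W_1\ \omega'\ W_2\ y
\end{gather*}
for some words $C,J,C_i,W_0,W_1,W_2$.

Under $\Phi\leftarrow V'$, a binder becomes $\kappa[w]$, and a pointer to it
becomes $w$ and discards its argument. As $K$ becomes $V'$, the word $C$ contains
no pointer and exactly one binder $\Phi[p]$, and $J$ begins with the pointer $p$.
Write $J_p$ for $J$. Its only free pointer variable is $p$, which occurs in it
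$\rho\ge1$ times. Consequently
$$K\,[p]u=\Phi[p]\,\bigl(u[p\leftarrow[y]J_p\,y]\bigr),\qquad S=[y]\,\Phi[p]\,y.$$

\medskip\noindent\emph{From a solution to numbers.}
Regard words for a moment as strings over two letters, binder and pointer. A
string that commutes with a nonempty string of binders consists of binders. So
(\ref{num}) gives $X_i=S^{n_i}$ for some $n_i$. By (\ref{one}) and (\ref{sum}),
these numbers satisfy the equations $x_i=1$ and $x_i+x_j=x_k$.

Consider an equation $x_ix_j=x_k$ and put $m=n_j$. The two sides of (\ref{shift})
have the long forms
\begin{gather*}
W_0\ \Phi[q]\ \ \kappa[y]\ \ S^m\Phi[p]\ W_1\ \ \omega\ \ W_2\ J_q\,J_p\ y,\\
\Phi[q]\ W_0\ \ \kappa[y]\ \ W_1\ S^m\Phi[p]\ \ \omega\ \ J_q\,J_p\ W_2\ y.
\end{gather*}
They are identical up to renaming of bound variables, and each contains $\kappa$
and $\omega$ exactly once. Compare the parts before $\kappa$, and the parts
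between $\kappa$ and $\omega$. By the commutation argument above, $W_0$ and $W_1$
consist of binders, say $n$ and $\ell$ of them. By (\ref{len}), $n=n_i$ and
$\ell=n+n_k$.

Give a pointer after $\omega$ the class $Q$ if its binder precedes $\kappa$, and
the class $P$ if its binder lies between $\kappa$ and $\omega$. Ignore the other
pointers. Let $\gamma$ be the string of classes in $W_2$, which is the same on
both sides. Then $\gamma\,Q^\rho P^\rho=Q^\rho P^\rho\,\gamma$. Commuting strings
are powers of a common string, so $\gamma$ contains the same number $s$ of $Q$'s
and of $P$'s.

Number the binders before $\kappa$ by $1,2,\dots$, moving away from $\kappa$. Do
the same for the binders between $\kappa$ and $\omega$. The \emph{rank} of a
pointer of class $Q$ or $P$ is the number of its binder. Let $r_Q$ and $r_P$ be
the sums of the ranks of the two classes in $W_2$, computed in
$Y\,\kappa\,\omega$. Summing the ranks of each class in the two long forms gives
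\begin{align*}
r_Q+s+\rho&=r_Q+\rho\,(n+1),\\
r_P+s\,(m+1)+\rho\,(m+1)&=r_P+\rho\,(\ell+m+1).
\end{align*}
Hence $s=\rho n$ and $s(m+1)=\rho\ell$. Since $\rho\ge1$, we get $\ell=n(m+1)$,
that is, $n_k=n_in_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{undec}]
By Proposition \ref{retract}, one of $\mathsf W,\mathsf B,\mathsf M$ is a retract
$T_0$ of $T$, by terms $r$ and $s$. The problems constructed above have the form
$\langle\Delta[\exists f:T_0],a,b\rangle$, with $a$ simply typed and $z$ in
$\Delta$. Consider $\langle\Delta[\exists f':T],a[f\leftarrow r\,f'],b\rangle$.
A solution $v$ of the first problem gives the solution $s\,v$ of the second. A
solution $v'$ of the second gives the solution $r\,v'$ of the first.
\end{proof}

\section{Decidability Proof}

The calculus is now any calculus of the cube. Fix a problem
$\langle\Gamma,a,b\rangle$ whose unknowns have thin types, with $a$ and $b$ in
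long form. Let $N\ge1$ be the number of nodes in the syntax tree of $b$.

\begin{definition}
A variable of $\Gamma$ is \emph{good} if it is closed as a term. For an unknown
$f:T$, let $\Gamma_f$ be the list of good declarations that precede $f$. Let $d$
be a new variable. A \emph{candidate} for $f$ is a term of type $T$ in
$\Gamma_f[d:U]$.
\end{definition}

The types of good variables contain only good free variables, and so does $b$.
In particular $\Gamma_f$ is well-formed. Every choice of candidates defines a
well-typed substitution, in which $d$ is a new existential variable introduced
with the first unknown. We shall compute finitely many candidates that suffice.

Instantiating the unknowns in $a$ creates redexes of simple types only. We make
this precise by treating all the other constructions as inert syntax.

\begin{definition}
Consider the simply typed calculus with one atom $\iota$ and the constants
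$$Prop,Type:\iota,\qquad ap:\iota\to\iota\to\iota,\qquad
lam,pi:\iota\to(\iota\to\iota)\to\iota.$$
Its variables are either \emph{active} or \emph{passive}, and the passive ones
have type $\iota$.

Let $t$ be a long form of the cube. Declare some of its free variables of simple
type active, and the others passive. Active variables keep their types, with
$\iota$ for $U$. The \emph{code} $t^*$, of type $\iota$, is defined by
\begin{align*}
(x\ ([\vec y_1]t_1)\dots([\vec y_n]t_n))^*
 &=x\ ([\vec y_1]t_1^*)\dots([\vec y_n]t_n^*)&&x\text{ active},\\
(x\ t_1\dots t_n)^*&=ap\,(\cdots(ap\ x\ t_1^*)\cdots)\ t_n^*
 &&x\text{ passive or a sort},\\
([x:A]t)^*&=lam\ A^*\ [x:\iota]t^*,\\
((x:A)t)^*&=pi\ A^*\ [x:\iota]t^*.
\end{align*}
In the first line the $t_i$ have type $U$ and the $\vec y_i$ are declared active.
In the last two lines $x$ is declared passive.

In $a^*$, the active free variables are the unknowns. For a long form
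$v=[\vec x]t$ of thin type with $t:U$, we put $v^\circ=[\vec x]t^*$, where the
$\vec x$ are active and the free variables of $v$ are passive.
\end{definition}

Call a simply typed term \emph{regular} if it satisfies these conditions:
\begin{itemize}
\item $ap$, $lam$ and $pi$ always have two arguments;
\item the first argument of $ap$ is a passive variable or an $ap$-term;
\item the second argument of $lam$ or $pi$ is an abstraction on a passive
variable, and passive variables are bound nowhere else.
\end{itemize}
The \emph{decoding} $u^\flat$ of a regular term $u$ turns $ap$, $lam$, $pi$ and
$\iota$ back into application, abstraction, product and $U$. It need not be
well-typed. Codes are regular long forms, with $(t^*)^\flat=t$ and
$(v^\circ)^\flat=v$.

\begin{proposition}\label{decode}
For each unknown $f$, let $u_f$ be a regular long form of the corresponding type.
The $\beta$-normal form $u$ of $a^*[f\leftarrow u_f]_f$ is a regular long form,
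and $u^\flat$ is the $\beta$-normal form of $a[f\leftarrow u_f^\flat]_f$.
\end{proposition}

\begin{proof}
In the simply typed calculus, being fully $\eta$-expanded is preserved by
substitution of such terms and $\beta$-normalization. Every $\beta$-redex of a
regular term binds an active variable. So substitution for active variables and
$\beta$-reduction preserve regularity, and decoding commutes with both. Finally
$u^\flat$ is $\beta$-normal: an application in it that comes from $ap$ has a
passive variable at its head, and any other has an active one.
\end{proof}

Suppose, until the end of the proof of Proposition \ref{reduce}, that $\sigma$ is
a solution, with values in long form.

\begin{definition}
The \emph{forbidden} variables are $d$ and the variables of $\sigma\Gamma$ other
than the good variables of $\Gamma$. The \emph{weight} of a simply typed term is
the number of occurrences of variables and constants in its long form, where an
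occurrence of a forbidden variable counts $N+1$. A term is \emph{heavy} if its
weight exceeds $N$.

At type $\iota$, let $u\sim u'$ if $u=u'$ or both terms are heavy. At a function
type, let $u\sim u'$ if $u\,v\sim u'\,v'$ whenever $v\sim v'$.
\end{definition}

Identifying all the terms too large to occur in $b$ follows the idea of Statman's
finite completeness theorem \cite{Statman}. The relation $\sim$ is a symmetric
and transitive logical relation. Each variable of type $\iota$ and each constant
is related to itself. For $lam$ and $pi$, this is seen by applying the second
argument to a fresh variable. By the fundamental lemma of logical relations, a
term whose free variables all have type $\iota$ is related to itself, and related
substitutions give related instances.

We will use the following consequence. Suppose that $u$ and $u'$ have only free
variables of type $\iota$, and that $u\,\vec v\sim u'\,\vec v$ at type $\iota$
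for all $\vec v$. Then $u\sim u'$, since $\vec v\sim\vec v'$ gives
$u\,\vec v\sim u'\,\vec v\sim u'\,\vec v'$.

\begin{proposition}\label{replace}
For each unknown $f$, let $u_f\sim(\sigma f)^\circ$ be a regular long form whose
decoding is a candidate for $f$. Then the terms $u_f^\flat$ form a solution.
\end{proposition}

\begin{proof}
Let $u$ be the $\beta$-normal form of $a^*[f\leftarrow(\sigma f)^\circ]_f$. By
Proposition \ref{decode}, $u^\flat$ is the $\beta$-normal form of $\sigma a$, so
it is an $\eta$-reduct of $b$. It has at most $N$ nodes and no forbidden variable.
Distinct occurrences of symbols in $u$ give distinct nodes of $u^\flat$. Hence
$u$ is not heavy.

Now $a^*[f\leftarrow u_f]_f\sim u$, so these two terms are equivalent and have
the same long form. By Proposition \ref{decode} again,
$a[f\leftarrow u_f^\flat]_f=u^\flat=b$.
\end{proof}

\begin{proposition}\label{numerals}
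If $n,n'>N$, the Church numerals $\underline n$ and $\underline{n'}$ of type
$(\iota\to\iota)\to\iota\to\iota$ are related.
\end{proposition}

\begin{proof}
Let $s=[y]s_0$ be a long form of type $\iota\to\iota$, and let $u:\iota$. If
$s_0$ is $y$ or does not contain $y$, then $s^nu=s^{n'}u$. Otherwise each
application of $s$ increases the weight, so both terms are heavy.
\end{proof}

Fix an unknown $f$. Let $\vec x$ be its parameters and $\Phi$ its functional
parameter, if it has one. An occurrence $\Phi\,[y_1]\dots[y_k]t$ is \emph{idle}
if no $y_i$ is free in $t$. This is always the case when $k=0$. We write $S^n(t)$
for a \emph{tower} of $n$ consecutive idle occurrences above $t$.

\begin{definition}
A \emph{scheme} for $f$ is a regular long form $[\vec x]t$ of the type
corresponding to $f$, in which symbolic towers $S^\nu$ may also occur, each with
its own integer variable $\nu$. Its free variables are passive and belong to
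$\Gamma_f[d:U]$. It has at most $2N(N+1)$ occurrences of symbols, a symbolic
tower counting as one. An \emph{instance} of the scheme gives each $\nu$ a value
greater than $N$. An instance is \emph{typable} if its decoding is a candidate.
\end{definition}

Up to renaming there are finitely many schemes. They can be listed without
knowing $\sigma$.

\begin{proposition}\label{reduce}
Some scheme for $f$ has a typable instance and has all its instances related to
$(\sigma f)^\circ$.
\end{proposition}

\begin{proof}
Write $(\sigma f)^\circ=[\vec x]t$. All the variables of $t$ other than $\Phi$,
free or bound, have type $\iota$. Let $w_0$ denote weight computed without
counting $\Phi$.

\medskip\noindent\emph{First case: $w_0(t)\le N$.}
Then $t$ has no forbidden variable, so $\sigma f$ is a candidate by
strengthening. Each occurrence of $\Phi$ that is not idle binds an occurrence of
a variable, so there are at most $N$ of them. Thus at most $2N$ occurrences of
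symbols lie outside towers, and there are at most $2N$ maximal towers. Make those
of height greater than $N$ symbolic. This gives a scheme of which
$(\sigma f)^\circ$ is an instance. Since
$S^n(s)=\underline n\ ([x]\Phi[\vec y]x)\ s$, all its instances are related, by
Proposition \ref{numerals} and the fundamental lemma.

\medskip\noindent\emph{Second case: $w_0(t)>N$.}
Obtain $t_0$ from $t$ by replacing each outermost subterm with head $\Phi$ by a
new active variable $x_0:\iota$. Let $t'=t_0[x_0\leftarrow\Phi[\vec y]d]$. Either
$t'$ is $t$ or it contains $d$, so $w_0(t')>N$.

We claim that $t\theta\sim t'\theta$ for every substitution $\theta$ of the
parameters. This is trivial if there is no $\Phi$. Otherwise let $[h]v$ be the
long form of $\Phi\theta$. If $h$ is not free in $v$, both terms equal
$t_0\theta[x_0\leftarrow v]$.

Suppose that $h$ is free in $v$. Let $s$ be a subterm of type $\iota$ of $t$ or
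$t'$, and let $\theta'$ extend $\theta$ to further active variables of type
$\iota$. We show by induction on $s$ that $s\theta'$ has weight at least $w_0(s)$.
Passive variables are unchanged, and every term has weight at least $1$. This
settles the case of a variable. The cases with a constant at the head follow
directly from the induction hypothesis.

If $s=\Phi[\vec y]s_1$, choose an outermost subterm $h\ \vec r$ of $v$. The heads
above it are unaffected by the substitution for $h$. So the long form of
$s\theta'$ contains that of $s_1\theta'[\vec y\leftarrow\vec r\,']$ for some terms
$\vec r\,'$ of type $\iota$. By induction its weight is at least
$w_0(s_1)=w_0(s)$. It follows that $t\theta$ and $t'\theta$ are both heavy, which
proves the claim. Hence $[\vec x]t\sim[\vec x]t'$.

If $t_0$ is heavy, then every $t'\theta$ is heavy, because it is obtained from
$t_0$ by substituting for active variables of type $\iota$. So
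$[\vec x]t\sim[\vec x]d$, and $[\vec x]d$ is the required scheme.

If $t_0$ is not heavy, then $t'$ has at most $2N$ occurrences of symbols and no
forbidden variable except $d$. So $[\vec x]t'$ is a scheme without symbolic
towers. The term $t'^\flat$ is a $\beta$-reduct of
$t^\flat[\Phi\leftarrow[h](\Phi[\vec y]d)]$. By substitution, subject reduction
and strengthening, $[\vec x]t'$ is typable.
\end{proof}

Instances of one scheme need not be typable together, because dependent types can
compare towers.

\begin{proposition}\label{linear}
One can decide whether a scheme has a typable instance, and compute one if it has.
\end{proposition}

\begin{proof}
Recall the usual type-checking algorithm for the cube. It proceeds by recursion
on the term and reads the types of variables in the context. For an application
$u\,v$, it requires the normal form of the type of $u$ to be a product $(x:A)B$,
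compares $A$ with the normal form of the type of $v$, and returns
$B[x\leftarrow v]$. For abstractions and products it checks sorts, which are read
from the shapes of normal forms. It stops at the first failed test, and it
normalizes only terms already known to be well-typed.

We run this algorithm to check that the decoded body of the scheme has type $U$
in $\Gamma_f[d:U]$ extended by the parameters. We treat each $S^\nu$ as a unary
term constructor. Nothing is ever substituted for $\Phi$, so substitution commutes
with giving values to the $\nu$.

The same holds for reduction. Indeed, a tower of height at least $2$ takes part
in no redex, and $\nu>N\ge1$. The tower is not an abstraction and its
applications have head $\Phi$, so it creates no $\beta$-redex. Its abstractions
bind nothing, and the argument of its first $\Phi$ is not a variable, so it
creates no $\eta$-redex. Thus a symbolic term and each of its instances have the
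same reductions. If one instance is well-typed, the symbolic term has a normal
form, and the instances of this normal form are the normal forms of the instances.
Tests on sorts and products do not depend on the values of the $\nu$.

To compare two symbolic normal forms, merge in each of them every maximal sequence
of symbolic towers and idle occurrences of $\Phi$ into a single tower. Its height
is a linear expression in the $\nu$ that takes positive values. Idleness does not
depend on the $\nu$, so these are the maximal towers of every instance. Two
instances are therefore identical exactly when the merged terms agree except for
the heights, and corresponding heights have equal values. Each comparison either
fails for all values or is equivalent to a finite set of linear equations.

We accumulate these equations. After each comparison we test, in Presburger
arithmetic, whether they have a solution in integers greater than $N$. If they do
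not, no instance is typable. If they do, the ordinary algorithm reaches the same
point on some instance, so the normalizations up to the next comparison terminate.
The symbolic run therefore terminates. If it succeeds, the accumulated equations
describe exactly the typable instances, and we compute one solution of them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dec}]
For each unknown, list the schemes. By Proposition \ref{linear}, choose a typable
instance of each scheme that has one, and decode it. This gives finitely many
well-typed substitutions. Test each of them by normalization. If the problem has
a solution, then one of these substitutions is a solution, by Propositions
\ref{reduce} and \ref{replace}.
\end{proof}

\section*{Conclusion}

In each of $\lambda P$, $\lambda P2$, $\lambda P\underline\omega$ and
$\lambda P\omega$, the following properties of a simple type $T$ over one atom
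are equivalent, by Theorems \ref{undec} and \ref{dec} and Proposition
\ref{growth}:
\begin{enumerate}
\item matching with one unknown of type $T$ is decidable;
\item matching with any number of unknowns of type $T$ is decidable;
\item $T$ is thin;
\item the number of simply typed long forms of type $T$ over one constant $z:U$
is polynomially bounded in their size.
\end{enumerate}
Thus every such type of order at most two gives a decidable problem, every one of
order at least five gives an undecidable problem, and both behaviours occur at
orders three and four. We have not classified simple types over several atoms,
nor dependent types of unknowns. Theorem \ref{undec} makes no claim about the
four calculi without dependent types.

\end{document}
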